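\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bD}{\mathbf{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\LARGE \bf On the structural D-stability of random systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system is D-stable if it is stable whatever positive time constants are given to its nodes. We call an undirected graph structurally D-stable if its zero-pattern contains an open set of D-stable matrices, and we find the probability of this property in two Erd\H{o}s--R\'enyi models with loops. Let $p$ be the edge density, and assume that the expected number $m$ of nodes without a loop tends to infinity. The probability is then $\exp(-me^{-np})\Psi(mnp^2)+o(1)$, where $\Psi(\gamma)=\sqrt{1-\gamma}\,e^{\gamma/2+\gamma^2/4}$ for $\gamma<1$ and $\Psi(\gamma)=0$ otherwise. There is thus an upper threshold for $p$ as well as a lower one, and the two meet when $m\sim n/\log^2n$. The proof rests on a cycle obstruction valid for all undirected graphs, and on a characterization of structural D-stability under a restriction on cycles of length three and four.
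\end{abstract}

\section{Introduction}

The nodes of a large network rarely evolve on a common, known time scale. If node $j$ runs at speed $d_j>0$, the system $\dot x=Ax$ becomes $\dot x=DAx$ with $D=\operatorname{diag}(d_j)$. The same matrices arise in Lotka--Volterra models, where the $d_j$ are the equilibrium populations. The matrix $A$ is called {\it D-stable} when $DA$ is Hurwitz for every such $D$~\cite{AM}.

Structural system theory, which began with~\cite{Lin}, asks what the interaction graph alone allows. Conditions for a graph to carry a Hurwitz matrix were given in~\cite{B13}, and the undirected case was settled in~\cite{KB}. Belabbas and Kirkoryan~\cite{BK} then showed that a random undirected graph is structurally stable from the connectivity threshold $p\approx\log n/n$ onward, even if it has only one loop. Later work treats graphons~\cite{BCB,B26}, the gap between the known conditions for digraphs~\cite{PRP}, and diagonalizability~\cite{ZHXL}.

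In~\cite{BK}, a structure has a property when an open set of its systems has it. We ask when a random structure is D-stable in this sense. In other words, when can it sustain dynamics that tolerate both small errors in the couplings and arbitrary time constants? To our knowledge, this question has not been considered before.

The closest results concern trees. Sign-stable matrices were characterized by Jeffries, Klee and van den Driessche~\cite{JKD}, tridiagonal D-stable matrices in~\cite{CDJ}, and acyclic D-stable matrices by Berman and Hershkowitz~\cite{BH}. Together these essentially answer our question when the graph is a forest, but random graphs above the connectivity threshold have many cycles. The interior of the set of D-stable matrices in $\R^{n\times n}$ has also been studied~\cite{Har,Cain,Abed,CS}. Its elements have strictly negative diagonal entries, so that theory applies only when every node has a loop.

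We answer the question for both models of~\cite{BK} and all edge densities, assuming only that the expected number $m$ of loopless nodes tends to infinity (Theorems~\ref{th:A} and~\ref{th:B}). The property holds in a window, roughly
\[
\frac{\log m}{n}<p<\frac{1}{\sqrt{mn}},
\]
and we obtain the limiting probability at both ends. The window closes when $m\sim n/\log^2n$. For example, a random structure with loops on $99\%$ of its nodes is, with high probability, not structurally D-stable, whatever the value of $p$.

Two deterministic results lie behind this. Both concern the graph left after deleting the loops and the edges between looped nodes. Theorem~\ref{th:holes} shows that an induced cycle of length at least five in this graph always rules out structural D-stability. Theorem~\ref{th:char} gives necessary and sufficient conditions when this graph has no triangle and has $4$-cycles of only one simple kind. The edges between looped nodes are unrestricted in both.

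That many links, or too little self-regulation, can destabilize a network is a familiar theme for matrices with {\it random entries}~\cite{May,BMA,VNC}. Here the entries are chosen freely once the graph is known, so the obstruction lies in the structure itself.

\paragraph{Notation}
We write $X>0$ for a diagonal matrix with positive diagonal entries $x_j$, and $B_R$ for the principal submatrix of $B$ indexed by $R$. The standard basis vectors are $e_j$, and $\C_-=\{\xi:\Im\xi<0\}$. An event holds w.h.p.\ if its probability tends to one, and $\omega(1)$ denotes a sequence tending to infinity.

\section{When is a system structure D-stable?}

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$, possibly with loops. Its {\bf zero-pattern} $Z_G$ is the space of real matrices $A$ with $a_{jk}=0$ unless $jk$ is an edge or a loop of $G$. The entries $a_{jk}$ and $a_{kj}$ vary independently. A {\bf Hamiltonian decomposition} is a partition of $V$ into loops, edges and cycles of $G$. By the expansion of the determinant, $G$ has one whenever $Z_G$ contains an invertible matrix.

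\begin{Definition}[Structural D-stability]
The graph $G$ is {\bf structurally D-stable} if some nonempty open subset of the space $Z_G$ consists of D-stable matrices.
\end{Definition}

\begin{Definition}[Reduced graph]
Let $L$ be the set of nodes with a loop and let $U=V\setminus L$. The {\bf reduced graph} $G_0$ has node set $V$ and consists of the edges of $G$ with at least one end in $U$.
\end{Definition}

From now on, cycles have length at least three. Call $A\in Z_G$ {\bf generic} if its free entries are nonzero and, on each cycle of $G$, the products of the entries in the two directions have different absolute values. Almost every matrix of $Z_G$ is generic. To prove that $G$ is not structurally D-stable, it therefore suffices to rule out generic matrices.

\begin{Lemma}\label{lem:sub}
Let $A\in Z_G$ be generic and D-stable. If $B$ is a principal submatrix of $A$, then $\det(sX-B)\neq0$ for all $X>0$ and $\Re s>0$. Moreover, $a_{jk}a_{kj}<0$ on every edge $jk$ of $G_0$.
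\end{Lemma}

\begin{proof}
Let $D$ equal $X^{-1}$ on the indices of $B$, and let its other entries tend to zero. The spectrum of the limit of $DA$ contains that of $X^{-1}B$ and lies in the closed left half-plane. This proves the first claim. On an edge of $G_0$, the $2\times2$ principal submatrix has determinant $-a_{jk}a_{kj}\ne0$. It would have a positive eigenvalue if this determinant were negative.
\end{proof}

\subsection{The cycle obstruction}

On an undamped ring, an imbalance between the two directions of travel can turn a double frequency into a growing mode. This mechanism is known from the Hatano--Nelson model~\cite{HN}. We show that on a long cycle of $G_0$, the time constants can always be chosen to produce a growing mode in spite of the loops.

For $k\ge2$, $w\in\R^k$ and $\mu\in\C\setminus\{0\}$, set
\[
K(w,\mu)=\sum_{j<k}w_j(e_je_{j+1}^\top+e_{j+1}e_j^\top)+w_k(\mu\,e_ke_1^\top+\mu^{-1}e_1e_k^\top).
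\]
For diagonal $Z$, expanding the determinant gives
\begin{equation}\label{eq:det}
\det(Z-K(w,\mu))=Q_w(Z)-(\mu+\mu^{-1})\,w_1\cdots w_k,
\end{equation}
where $Q_w$ is a real polynomial that does not depend on $\mu$. For real $\mu\neq0$, let $\Theta_k(\mu)$ be the set of $\theta\in(0,\pi/2)^k$ whose sum is $\pi$ if $\mu<0$ and $2\pi$ if $\mu>0$.

\begin{Lemma}\label{lem:ring}
Let $k$ be even, $w_j>0$ and $\mu\in\R\setminus\{0,\pm1\}$. Suppose that $\theta\in\Theta_k(\mu)$ satisfies
\begin{equation}\label{eq:bal}
\prod_{j\text{ odd}}w_j\sin\theta_j=\prod_{j\text{ even}}w_j\sin\theta_j .
\end{equation}
Then there is $X>0$ with the following property. Let $C$ be a nonnegative diagonal matrix with $c_a,c_b>0$ for some $a<b$ such that $\theta_a+\dots+\theta_{b-1}\ne\pi$. Then $\det(X+\xi C-K(w,\mu))$ is a nonconstant polynomial in $\xi$ with a root in $\C_-$.
\end{Lemma}

\begin{proof}
By~\eqref{eq:bal}, there are $\rho_j>0$ with $w_j\rho_j\rho_{j+1}\sin\theta_j=1$ for all $j$ modulo $k$. Let $\sigma$ be the sign of $\mu$, and put
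\[
v_j=\rho_je^{i(\theta_1+\dots+\theta_{j-1})},\qquad x_j=\frac{\cot\theta_{j-1}+\cot\theta_j}{\rho_j^2}>0 .
\]
Since $e^{i(\theta_1+\dots+\theta_k)}=\sigma$, substitution gives $K(w,\sigma)v=Xv$. A null vector of the real symmetric matrix $X-K(w,\sigma)$ is determined by two consecutive entries. The kernel is therefore the plane spanned by $v$ and $\bar v$. As $v_b/v_a\notin\R$, no nonzero vector of this plane is annihilated by $C$.

If $H$ is real symmetric, $\xi\notin\R$ and $(H+\xi C)y=0$, then taking the imaginary part of $y^*(H+\xi C)y$ gives $Cy=0$, and hence $Hy=0$. It follows that $P(\xi)=\det(X+\xi C-K(w,\sigma))$ is not identically zero. The kernel has dimension two, so $P(0)=P'(0)=0$, and $P$ is nonconstant.

Write $\pi_w=w_1\cdots w_k$ and $\eta=|\mu|+|\mu|^{-1}-2>0$. By~\eqref{eq:det},
\begin{align*}
P_1(\xi)&:=\det(X+\xi C-K(w,-\sigma))=P(\xi)+4\sigma\pi_w,\\
P_2(\xi)&:=\det(X+\xi C-K(w,\mu))=P(\xi)-\eta\sigma\pi_w .
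\end{align*}
A nonreal root of $P_1$ would, by the observation above, make $P_1$ identically zero. So $P_1$ has only real roots. For any nonconstant real-rooted polynomial $f$, we have $(f'/f)'<0$ on the real line away from the roots. Thus $f(0)\neq0=f'(0)$ implies $f(0)f''(0)<0$. Taking $f=P_1$ gives $\sigma P''(0)<0$. Then $P_2(0)P_2''(0)>0$, so the real polynomial $P_2$ has a pair of nonreal roots.
\end{proof}

Now let $A$ be generic and D-stable, and label the nodes of an induced cycle of $G_0$ consecutively by $1,\dots,k$. No two looped nodes are consecutive, although $G$ may have chords between looped nodes. Let $B$ be the corresponding principal submatrix and put $w_j=\sqrt{-a_{j,j+1}a_{j+1,j}}>0$. Define a diagonal matrix $T$ by $t_1=1$ and $t_{j+1}=it_jw_j/a_{j,j+1}$. Then
\[
T^{-1}(-iB)T=K+F,\qquad K=K(w,\mu),\qquad \mu=(-i)^k\prod_{j=1}^k\frac{a_{j,j+1}}{w_j},
\]
where $F$ is supported on the rows and columns of the looped nodes. The number $\mu$ is real for even $k$ and imaginary for odd $k$, and $|\mu|\neq1$ by genericity. For looped nodes $a,b$, the entry $F_{aa}$ is imaginary and nonzero, while $F_{ab}$ is real if $a-b$ is odd. Lemma~\ref{lem:sub} becomes
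\begin{equation}\label{eq:star}
\det(\zeta X-K-F)\ne0\qquad\text{for all }X>0,\ \zeta\in\C_- .
\end{equation}

The looped nodes, if there are any, cut the cycle into {\bf runs} of loopless nodes. Let $h$ be the number of runs with an even number of nodes, so that $h\equiv k \pmod 2$. Suppose $h\geq1$, and choose the labels so that node $1$ is looped and node $k$ ends an even run. Deleting the even runs leaves $h$ paths, which we call {\bf gaps}. Each gap has an odd number of nodes, both of its ends are looped, and all of its looped nodes are in odd positions along it.

A real vector $\varphi$ on an even run $R$ is {\bf admissible} if its entries are nonzero and the numbers $\hat x_j=(K_R\varphi)_j/\varphi_j$ are positive. Every positive vector is admissible. Choose an admissible vector on each even run. Contract each even run to one node, and multiply the weight of each edge leaving the run by the value of $\varphi$ at the corresponding end. This gives a matrix $K'=K(w',\mu)$ of even order $k'\ge2h$. Let $C$ be diagonal, with entry $c_R=\sum_{j\in R}\hat x_j\varphi_j^2$ at the node replacing $R$ and zero elsewhere.

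\begin{Lemma}\label{lem:contract}
For every $X'>0$, the polynomial $\det(X'+\xi C-K')$ either vanishes identically or has no root in $\C_-$.
\end{Lemma}

\begin{proof}
In~\eqref{eq:star}, take $\zeta=1+\varepsilon\xi$ with $\varepsilon>0$. In the gaps, take $x_j=x_j'/\varepsilon$ at odd positions and $x_j=\varepsilon x'_j$ at even positions. On an even run $R$, take $x_j=(1+\varepsilon x'_R/c_R)\hat x_j$. The block of $\zeta X-K-F$ on $R$ is then
\[
(\hat X_R-K_R)+\varepsilon(\xi+x'_R/c_R)\hat X_R+O(\varepsilon^2).
\]
The symmetric matrix $\hat X_R-K_R$ has kernel $\R\varphi$, since a null vector on a path is determined by its first entry.

Express the bilinear form $\zeta X-K-F$ in the following basis. In the gaps, use $\varepsilon^{1/2}e_j$ at odd positions and $\varepsilon^{-1/2}e_j$ at even positions. On each even run, use $\varepsilon^{-1/2}\varphi$ and a fixed basis of $\varphi^\perp$. The entries of $F$ are multiplied by $\varepsilon$, and those between a space $\varphi^\perp$ and the remaining basis vectors are $O(\varepsilon^{1/2})$. As $\varepsilon\to0$, the matrix converges, locally uniformly in $\xi$, to the direct sum of $X'+\xi C-K'$ and a constant invertible matrix. The claim follows from~\eqref{eq:star} and Hurwitz's theorem on limits of zero-free holomorphic functions.
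\end{proof}

\begin{Theorem}\label{th:holes}
If $G$ is structurally D-stable, then $G_0$ has no induced cycle of length at least five, and $U$ contains no triangle.
\end{Theorem}

\begin{proof}
Suppose that such a cycle or triangle exists, and keep the notation above. We use the following fact twice. If $P$ is a real polynomial of degree at least two and $\kappa\notin\R$, then $P-\kappa$ has a root in $\C_-$. Indeed, none of its roots is real, but their sum is.

\smallskip\noindent{\it Case 1: $k$ is odd and no node of the cycle is looped.}
Here $F=0$ and $\mu+\mu^{-1}$ is imaginary and nonzero. By~\eqref{eq:det}, $\det(\zeta I-K)$ has a root in $\C_-$, contrary to~\eqref{eq:star}. This covers the triangle, so we now assume $k\geq5$.

\smallskip\noindent{\it Case 2: $k$ is odd and some node is looped.}
Then $h$ is odd. By~\eqref{eq:det}, $\det(X'+\xi C-K')=P(\xi)-\kappa$, where $\kappa=(\mu+\mu^{-1})\prod_j w'_j$ is imaginary and nonzero, and $P$ is real of degree at most $h$. The coefficient of $\xi^h$ is
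\[
\alpha=\prod_Rc_R\prod_{\text{gaps }\Gamma}\det(X'_\Gamma-K_\Gamma),
\]
which is positive for large $X'$. If $h\geq3$, we get a root in $\C_-$, contrary to Lemma~\ref{lem:contract}.

If $h=1$, the only root has imaginary part $\Im\kappa/\alpha$, so it suffices to show that this ratio can have either sign. If the gap has at least three nodes, we make $\alpha$ negative by taking $x'_j$ small at its first two nodes and large at the others. Otherwise the run has $k-1\geq4$ nodes. The vector $(t,1,-1,-t,\dots,-t)$ is admissible for large $t$, and using it in place of a positive vector reverses the sign of $\Im\kappa$ while keeping $\alpha>0$.

\smallskip\noindent{\it Case 3: $k$ is even, and either no node is looped or $h=0$.}
We may assume that all looped nodes have odd labels. In~\eqref{eq:star}, replace $x_j$ by $x_j/\varepsilon$ for odd $j$ and by $\varepsilon x_j$ for even $j$. Multiplying the odd rows and columns by $\varepsilon^{1/2}$ and the even ones by $\varepsilon^{-1/2}$ gives $\zeta X-K-\varepsilon F$. Letting $\varepsilon\to0$, we see that $\det(\zeta X-K)$ has no root in $\C_-$, for any $X>0$.

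Since $k\geq6$, the convex set $\Theta_k(\mu)$ contains points at which any one chosen angle is arbitrarily small and the others are equal. Choosing $\theta_1$, and then $\theta_2$, makes each side of~\eqref{eq:bal} in turn the smaller one. So~\eqref{eq:bal} has a solution. Lemma~\ref{lem:ring}, with $C=X$ and $\zeta=1+\xi$, gives a contradiction.

\smallskip\noindent{\it Case 4: $k$ is even, $h\geq2$, and either $k'\geq6$ or $\mu<0$.}
The set $\Theta_{k'}(\mu)$ is nonempty and open in its hyperplane. We can therefore pick $\theta$ in it with $\theta_a+\dots+\theta_{b-1}\neq\pi$ for two contracted nodes $a<b$. Take the vectors $\varphi$ positive. Changing one end value of one of them rescales exactly one weight $w'_j$, so we can arrange that $w'$ satisfies~\eqref{eq:bal}. Now Lemmas~\ref{lem:ring} and~\ref{lem:contract} contradict each other.

\smallskip\noindent{\it Case 5: $h=2$, $k'=4$ and $\mu>0$.}
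The cycle consists of two looped nodes $1,b$ and two even runs $R=\{2,\dots,b-1\}$ and $R'=\{b+1,\dots,k\}$. Choose positive vectors $\varphi,\varphi'$ on these runs with
\[
w_1\varphi_2=\mu^{-1}w_k\varphi'_k=:\alpha,\qquad w_{b-1}\varphi_{b-1}=w_b\varphi'_{b+1}=:\beta .
\]
Let $x_j=\hat x_j$ on the runs, $x_1=x_b=1$, and $H=X-K-F$. The vector $v$ equal to $\varphi$ on $R$, to $-\varphi'$ on $R'$ and to zero at $1,b$ satisfies $Hv=0$.

It spans the kernel. Indeed, if $Hz=0$, then combining the rows in $R$ with weights $\varphi$, and those in $R'$ with weights $\varphi'$, gives
\[
\alpha z_1+\beta z_b=0,\qquad\mu^2\alpha z_1+\beta z_b=0 .
\]
So $z_1=z_b=0$. Then $z$ is proportional to $\varphi$ on $R$ and to $\varphi'$ on $R'$, and row $b$ shows that $z$ is a multiple of $v$. Consequently $\operatorname{adj}H=vy^\top$, where $y\ne0$ and $y^\top H=0$.

The derivative of $\det H$ with respect to $x_j$ is $v_jy_j$. If these numbers spanned $\C$ over $\R$, the implicit function theorem would give, for every $\zeta$ near $1$, a positive $\tilde X$ with $\det(\zeta\tilde X-K-F)=0$. This contradicts~\eqref{eq:star}. After rescaling $y$, we may thus assume that $y$ is real on both runs.

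Columns $2$ and $b-1$ of $y^\top H=0$ now show that $y_1$ and $y_b$ are real. Since $b-1$ is odd, the only nonreal entries of $H$ are $H_{11}$ and $H_{bb}$. The imaginary parts of columns $1$ and $b$ therefore give $y_1=y_b=0$. Hence $y=c\varphi$ on $R$ and $y=c'\varphi'$ on $R'$, and the same two columns give $c+\mu^2c'=0$ and $c+c'=0$. Thus $y=0$, a contradiction.
\end{proof}

\subsection{Necessary and sufficient conditions}

Some $4$-cycles are harmless, and we need to handle them because they occur in random graphs with positive probability.

\begin{Definition}
A {\bf twin cycle} is a $4$-cycle $u,\ell,u',\ell'$ of $G_0$ in which $\ell$ and $\ell'$ are looped and have no other neighbors in $G_0$. A nonempty set $W\subseteq U$ is {\bf resonant} if it meets no twin cycle, every node of $W$ has a neighbor in $W$, and no node outside $W$ has exactly one neighbor in $W$.
\end{Definition}

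Apart from the clause on twin cycles, resonant sets are those of the color test for sign stability~\cite{JKD}. The use of a damped skew-symmetric matrix below also comes from that setting. The new point is that its stability survives perturbations that break skew-symmetry around cycles.

\begin{Proposition}\label{prop:suff}
Suppose that every cycle of $G_0$ is a twin cycle, that $G$ has a Hamiltonian decomposition, and that no set is resonant. Then $G$ is structurally D-stable.
\end{Proposition}

\begin{proof}
The set $U$ contains no cycle, so each odd cycle of the decomposition can be split into a loop and disjoint edges. Even cycles split into disjoint edges. It follows that some matching of $G_0$ covers $U$.

Let $\Pi$ be the coordinate projection onto $L$, and let $S$ be real, skew-symmetric and supported on the edges of $G_0$. The polynomial $\det(S-\Pi)$ is not identically zero, as we see by taking $S$ supported on the matching. We can therefore choose $S$ so that:
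\begin{itemize}
\item $A_0=S-\Pi$ is invertible;
\item $s_{jk}\ne0$ on all edges of $G_0$, and $s_{\ell u}>0$ on those with $\ell\in L$, $u\in U$;
\item $s_{\ell u}s_{\ell'u'}\neq s_{\ell u'}s_{\ell'u}$ on every twin cycle.
\end{itemize}
We claim that for $A$ in a small ball around $A_0$ in $Z_G$, and for every $X>0$, the equation
\begin{equation}\label{eq:mode}
Av=iXv
\end{equation}
forces $v=0$.

We first show that it forces $\Pi v=0$. If not, there is a sequence of solutions $(A,X,v)$ with $A\to A_0$ and $\|\Pi v\|=1$. All estimates below are along this sequence. Put $r_{jk}=\Re(\bar v_jv_k)$, and let $r$ be the largest $|r_{jk}|$ over the edges of $G_0$. Note that $|r_{jk}|\le1$ when $j,k\in L$. Multiplying row $j$ of~\eqref{eq:mode} by $\bar v_j$ and taking real parts gives
\begin{equation}\label{eq:node}
\sum_ka_{jk}r_{jk}=0 .
\end{equation}
Summing over $j$, we get
\[
0=\Re v^*A_0v+\Re v^*(A-A_0)v=-1+o(1+r),
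\]
so $r\to\infty$. Pass to a subsequence on which $r_{jk}/r\to\psi_{jk}$ for every edge of $G_0$. Then $J_{jk}=s_{jk}\psi_{jk}$ is antisymmetric and not identically zero, and~\eqref{eq:node} gives $\sum_kJ_{jk}=0$ for all $j$. A nonzero circulation is positive along some oriented cycle, which here must be a twin cycle $u\to\ell\to u'\to\ell'\to u$. By the signs of $S$,
\begin{equation}\label{eq:opp}
\psi_{\ell u}<0<\psi_{\ell'u}.
\end{equation}

On the other hand, rows $\ell$ and $\ell'$ of~\eqref{eq:mode} read
\[
a_{\ell u}v_u+a_{\ell u'}v_{u'}=ix_\ell v_\ell+O(1),\qquad
a_{\ell'u}v_u+a_{\ell'u'}v_{u'}=ix_{\ell'}v_{\ell'}+O(1).
\]
The number $\Delta=a_{\ell u}a_{\ell'u'}-a_{\ell u'}a_{\ell'u}$ has a nonzero limit, and
\[
\Delta v_u=ia_{\ell'u'}x_\ell v_\ell-ia_{\ell u'}x_{\ell'}v_{\ell'}+O(1).
\]
With $\tau=\Im(\bar v_\ell v_{\ell'})$, this yields
\[
\Delta r_{\ell u}=a_{\ell u'}x_{\ell'}\tau+O(1),\qquad \Delta r_{\ell'u}=a_{\ell'u'}x_\ell\tau+O(1).
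\]
Both coefficients of $\tau$ are positive. Dividing by $r$ and passing to the limit gives $\psi_{\ell u}\psi_{\ell'u}\geq0$, contrary to~\eqref{eq:opp}.

Thus $\Pi v=0$ for all solutions with $A$ near $A_0$. Let $W\subseteq U$ be the support of $v$. Since $\Delta\ne0$, rows $\ell$ and $\ell'$ give $v_u=v_{u'}=0$ on every twin cycle. For $j\in W$ we have $(Av)_j\neq0$, so $j$ has a neighbor in $W$. For $j\notin W$ we have $(Av)_j=0$, so $j$ cannot have exactly one. As no set is resonant, $W$ is empty, which proves the claim.

Shrink the ball so that its matrices are invertible. By the claim, no matrix $DA$ with $D>0$ and $A$ in the ball has an eigenvalue on the imaginary axis. These matrices form a connected set. It contains $A_0$, which is then Hurwitz because $A_0+A_0^\top=-2\Pi$ is negative semidefinite. Hence they are all Hurwitz.
\end{proof}

\begin{Theorem}\label{th:char}
Suppose that $G_0$ has no triangle and that all its $4$-cycles, if any, are twin cycles. Then $G$ is structurally D-stable if and only if:
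\begin{enumerate}
\item[(a)] $G$ has a Hamiltonian decomposition;
\item[(b)] $G_0$ has no cycle of length at least five;
\item[(c)] no set is resonant.
\end{enumerate}
\end{Theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. Conversely, let $G$ be structurally D-stable and let $A$ be generic and D-stable. Condition (a) holds because $A$ is invertible.

If (b) fails, take a shortest cycle of $G_0$ of length at least five. A chord in $G_0$ would split it into two twin cycles. But both ends of a chord have degree at least three, whereas every edge of a twin cycle has an end of degree two. So the cycle is induced, contrary to Theorem~\ref{th:holes}.

For (c), we argue as in the acyclic case~\cite{JKD,BH}. Suppose that $W$ is resonant. By (b), no cycle of $G_0$ meets $W$, so the edges meeting $W$ form a forest. By Lemma~\ref{lem:sub}, $-iA$ is diagonally similar over $\C$ to a matrix $B$ whose entries on these edges are positive.

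We construct a real vector $v$ with support $W$ that is constant on each component of the subgraph induced by $W$. Contract these components in the forest, root each tree at one of them, and give the roots the value $1$. Each node $j\notin W$ of a tree has a parent and at least one child. Working away from the root, give its children the common nonzero value that makes $(Bv)_j=0$. For $j\in W$, we have $x_j:=(Bv)_j/v_j>0$. Setting $x_j=1$ elsewhere gives $Bv=Xv$. Hence $i$ is an eigenvalue of $X^{-1}A$, a contradiction.
\end{proof}

\begin{Remark}\label{rem:mono}
Put loops on alternate nodes of a path with six nodes. This graph is structurally D-stable, but the hexagon obtained by joining its ends is not. So, unlike structural stability, the property can be destroyed by adding an edge. The square with loops on alternate nodes is structurally D-stable, so the length five in Theorem~\ref{th:holes} cannot be lowered.
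\end{Remark}

\section{Random graphs and zero-patterns}

We use the two models of~\cite{BK}, and write $\bD(G)=1$ when $G$ is structurally D-stable.

\begin{Definition}[Model A]
In $\G^n_{p,q}$, each edge is present with probability $p$ and each loop with probability $q$, all independently. We set $m=n(1-q)$.
\end{Definition}

\begin{Definition}[Model B]
The graph $\G^n_{N,M}$ is uniform among those with $M$ loops and $N$ other edges. We set $m=n-M$ and $p=N/\binom n2$.
\end{Definition}

In both models, the relevant parameters are
\[
\lambda_n=me^{-np}\qquad\text{and}\qquad\gamma_n=mnp^2 .
\]
The first governs the number of isolated loopless nodes. The second is roughly the expected number of paths of length two from a given loopless node to the others. For $0\le\gamma<1$, define
\[
\Psi(\gamma)=\exp\Big(-\sum_{k\geq3}\frac{\gamma^k}{2k}\Big)=\sqrt{1-\gamma}\;e^{\gamma/2+\gamma^2/4},
\]
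and set $\Psi(\gamma)=0$ for $1\le\gamma\le\infty$. This function is continuous and nonincreasing. It is also the limiting probability that a simple random graph of mean degree $\gamma$ is a forest~\cite{ER}.

We use the method of moments in the following form: if all joint factorial moments of finitely many counting variables converge to those of independent Poisson variables, then so does their joint distribution~\cite[Ch.~6]{JLR}. The next lemma is the classical cycle count, for a bipartite graph whose sides may be very unequal.

\begin{Lemma}\label{lem:poisson}
Let $I,J$ be disjoint sets of sizes $a,b\to\infty$, and include each edge between them independently with probability $p$, where $abp^2\to g<\infty$. Let $Y_k$ be the number of cycles of length $2k$. For fixed $t$, the joint factorial moments of $Y_3,\dots,Y_t$ converge to those of independent Poisson variables with means $g^k/(2k)$.
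\end{Lemma}

\begin{proof}
There are $(1+o(1))(ab)^k/(2k)$ possible cycles of length $2k$, so tuples of node-disjoint cycles contribute the stated limit. Consider the union of a tuple of distinct cycles that are not disjoint, with $\alpha$ nodes in $I$, $\beta$ nodes in $J$ and $e$ edges. All its degrees are at least two, and one is at least three. Thus $e\ge2\alpha$ and $e\geq2\beta$, with at least one inequality strict. The expected number of its copies is at most
\[
a^\alpha b^\beta p^e=(abp^2)^{e/2}a^{\alpha-e/2}b^{\beta-e/2}=o(1).
\]
Each moment involves finitely many types of such unions.
\end{proof}

\section{D-stability of random graphs}

\subsection{Structural D-stability for model A}

We first fix the loops. Until Theorem~\ref{th:A}, $U$ is a given set of $m\to\infty$ nodes, and the edges are independent with probability $p$. We assume that $\lambda_n\to\lambda$ and $\gamma_n\to\gamma$ in $[0,\infty]$, and that $p$ converges. Note that $\lambda<\infty$ implies $np\to\infty$.

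\begin{Proposition}\label{prop:zero}
If $\lambda=\infty$ or $\gamma\geq1$, then $\bP(\bD(G)=1)\to0$.
\end{Proposition}

\begin{proof}
Suppose that $\lambda=\infty$, so that $np\le\log n$ for large $n$. Fix $U'\subseteq U$ of size $\lceil m/\sqrt{\lambda_n}\rceil=o(n)$. The number of isolated nodes in $U'$ has mean $|U'|(1-p)^{n-1}\to\infty$. The probability that two given nodes are isolated is $(1-p)^{-1}=1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, $U'$ contains an isolated node w.h.p., and then every matrix of $Z_G$ is singular.

Now let $\lambda<\infty$ and $\gamma\geq1$. If $p$ has a positive limit, fix $\lfloor\min(m,\sqrt n)/3\rfloor$ disjoint triples in $U$. One of them is a triangle w.h.p., and Theorem~\ref{th:holes} applies.

If $p\to0$, fix $I\subseteq U$ and $J\subseteq V\setminus I$ of sizes
\[
a=\min(m,\lfloor1/p\rfloor),\qquad b=\min(n-a,\lfloor1/(ap^2)\rfloor).
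\]
Then $a,b\to\infty$ and $a=o(n)$. Since $(n-a)ap^2\sim\min(\gamma_n,np)$, we have $abp^2\to1$. By Lemma~\ref{lem:poisson}, the probability that no cycle of length $6,8,\dots,2t$ alternates between $I$ and $J$ tends to $\exp(-\sum_{k=3}^t1/(2k))$. This is arbitrarily small for large $t$. For fixed $t$, the expected number of these cycles that have a chord is $O(p)=o(1)$. So, w.h.p., $G_0$ has an induced cycle of length at least six inside $I\cup J$, and Theorem~\ref{th:holes} applies again.
\end{proof}

In the remaining range, only two obstructions matter. A {\bf private neighbor} of $u\in U$ is a looped node whose only neighbor in $U$ is $u$. Call $u\in U$ {\bf exposed} if it has no private neighbor. Let $\mathcal E$ be the event that:
\begin{enumerate}
\item every cycle of $G_0$ alternates between $U$ and $L$;
\item every $4$-cycle of $G_0$ is a twin cycle;
\item no two exposed nodes are adjacent or have a common neighbor.
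\end{enumerate}

\begin{Lemma}\label{lem:E}
If $\lambda<\infty$ and $\gamma<1$, then $\mathcal E$ holds w.h.p.
\end{Lemma}

\begin{proof}
Since $np\to\infty$ and $m\to\infty$, we have
\begin{equation}\label{eq:small}
mp=\frac{\gamma_n}{np}\to0,\qquad \frac mn=\frac{\gamma_n}{(np)^2}\to0,\qquad np^2=\frac{\gamma_n}m\to0 .
\end{equation}
The expected number of cycles of $G_0$ with $t\geq1$ looped nodes and runs of sizes $r_1,\dots,r_t\ge1$ is at most $(np)^t(mp)^{r_1+\dots+r_t}$. Including the cycles inside $U$, the expected number of cycles that do not alternate is at most
\[
\sum_{k\geq3}(mp)^k+\sum_{t\geq1}\Big[\Big(\frac{\gamma_n}{1-mp}\Big)^t-\gamma_n^t\Big]=o(1),
\]
because $\gamma<1$. The expected number of alternating $4$-cycles in which a looped node has a third neighbor in $U$ is at most $\gamma_n^2mp=o(1)$. This proves the first two properties.

For the third, fix distinct $u,u'\in U$. Each looped node is private to one of them with probability $2p(1-p)^{m-1}$, independently of the other looped nodes. By~\eqref{eq:small},
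\[
(n-m-1)p(1-p)^{m-1}\geq np-\gamma_n-(m+1)p=np-O(1).
\]
Take a union bound over the edge $uu'$ and the possible common neighbors, setting aside the common neighbor if it is looped. The expected number of offending pairs is then at most
\[
m^2(p+np^2)\big(1-2p(1-p)^{m-1}\big)^{n-m-1}=O\big(\lambda_n^2(p+np^2)\big)=o(1).\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:mid}
On the event $\mathcal E$, the graph $G$ is structurally D-stable if and only if no node of $U$ is isolated and $G_0$ has no cycle of length at least six. If $\lambda<\infty$ and $\gamma<1$, then $\bP(\bD(G)=1)\to e^{-\lambda}\Psi(\gamma)$.
\end{Proposition}

\begin{proof}
On $\mathcal E$, the graph $G_0$ is bipartite and Theorem~\ref{th:char} applies. All nodes of a resonant set are exposed, since a private neighbor of one of them would have exactly one neighbor in the set. A resonant set also contains two adjacent nodes, so none exists.

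An isolated node of $U$ prevents a Hamiltonian decomposition. If there is no such node, match each exposed node with one of its neighbors. These neighbors are distinct and not exposed. Match each remaining node of $U$ with a private neighbor, which cannot have been used yet, and cover the other nodes by their loops. This is a Hamiltonian decomposition, and the first assertion follows.

Let $Y_0$ be the number of isolated nodes of $U$, and $Y_k$ the number of cycles of length $2k$ alternating between $U$ and $L$. By~\eqref{eq:small}, for fixed $r$, the expected number of ordered $r$-tuples of distinct isolated nodes of $U$ is
\[
m(m-1)\cdots(m-r+1)(1-p)^{r(n-r)+\binom r2}\to\lambda^r .
\]
Conditioning on $r$ given nodes being isolated leaves the same model on the other nodes, to which Lemma~\ref{lem:poisson} applies with $g=\gamma$. Hence $Y_0,Y_3,\dots,Y_t$ converge to independent Poisson variables with means $\lambda$ and $\gamma^k/(2k)$. Finally, the expectation of $\sum_{k>t}Y_k$ is at most $\sum_{k>t}\gamma_n^k$. Letting $n\to\infty$ and then $t\to\infty$, we obtain
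\[
\bP(Y_0=0\text{ and }Y_k=0\text{ for all }k\geq3)\to e^{-\lambda}\Psi(\gamma).
\]
Lemma~\ref{lem:E} completes the proof.
\end{proof}

Together, the two propositions cover every edge density.

\begin{Theorem}\label{th:A}
Let $G=\G^n_{p,q}$, where $m=n(1-q)\to\infty$ and $p=p(n)$ is arbitrary. Then
\begin{equation}\label{eq:main}
\bP(\bD(G)=1)=\exp(-me^{-np})\,\Psi(mnp^2)+o(1).
\end{equation}
In particular, the limit of this probability is as follows:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|ccc||}
\hline
$mnp^2\quad\backslash\quad np$ & $\log m-\omega(1)$ & $\log m+c+o(1)$ & $\log m+\omega(1)$\\
\hline\hline
$o(1)$ & $0$ & $e^{-e^{-c}}$ & $1$\\
\hline
$\gamma+o(1)$, $0<\gamma<1$ & $0$ & $e^{-e^{-c}}\Psi(\gamma)$ & $\Psi(\gamma)$\\
\hline
$\geq1-o(1)$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
The function $e^{-\lambda}\Psi(\gamma)$ is continuous on $[0,\infty]^2$. It thus suffices to prove~\eqref{eq:main} along subsequences on which $\lambda_n$, $\gamma_n$ and $p$ converge. By Chebyshev's inequality, $|U|$ is within $m^{2/3}$ of $m$ w.h.p., and replacing $m$ by any such value leaves the limits unchanged. Condition on $U$ and apply Propositions~\ref{prop:zero} and~\ref{prop:mid}.
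\end{proof}

We can now find how many loops are needed when the edge density is chosen as well as possible.

\begin{Corollary}\label{cor:best}
If $m=n(1-q)\to\infty$ and $m\log^2n/n\to a\in[0,\infty]$, then
\[
\max_{0\le p\le1}\bP(\bD(\G^n_{p,q})=1)\longrightarrow\Psi(a).
\]
The limit is one exactly when $a=0$, and zero exactly when $a\geq1$.
\end{Corollary}

\begin{proof}
The choice $np=\log m+\log\log m$ gives $\lambda_n\to0$ and $\gamma_n\to a$, which proves the lower bound. For the upper bound we may assume $a>0$, so that $\log m\sim\log n$. Along any subsequence on which the probability stays away from zero, \eqref{eq:main} shows that $\lambda_n$ is bounded. Then $np\geq\log m-O(1)$, so $\liminf\gamma_n\geq a$. We conclude by~\eqref{eq:main}, since $\Psi$ is nonincreasing.
\end{proof}

\subsection{Model B}

By Remark~\ref{rem:mono}, we cannot pass between the models by monotonicity. We use instead a theorem of Diaconis and Freedman~\cite{DF}: if $k$ balls are drawn from an urn of $T$ balls of two colors, the laws of the color sequence with and without replacement differ by at most $4k/T$ in total variation.

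\begin{Theorem}\label{th:B}
Let $G=\G^n_{N,M}$, where $m=n-M\to\infty$ and $N=N(n)$ is arbitrary. Then~\eqref{eq:main} holds with $p=N/\binom n2$.
\end{Theorem}

\begin{proof}
Condition on $U$ and pass to a subsequence as before. By the theorem just quoted, an event determined by a fixed set of $o(n^2)$ pairs of nodes has the same probability, up to $o(1)$, as it has with independent edges. We check that all the events used above are of this kind.

The first part of the proof of Proposition~\ref{prop:zero} uses the $o(n^2)$ pairs meeting $U'$, and the second uses $O(\sqrt n)$ pairs. The third uses the restriction of $G_0$ to $I\cup J$. If $a=m$, this restriction is determined by the $o(n^2)$ pairs meeting $I$. Otherwise, $|I\cup J|=O(1/p)=o(n)$. Finally, $\mathcal E$ and the two conditions in Proposition~\ref{prop:mid} depend only on the pairs meeting $U$, and there are $o(n^2)$ of these by~\eqref{eq:small}.
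\end{proof}

\paragraph{Hamiltonian cycles and D-stability}
Requiring an open set is essential. A path with a loop at one end satisfies the conditions of Theorem~\ref{th:char}. So if $G$ has a loop and a Hamiltonian cycle, then $Z_G$ contains a D-stable matrix, obtained by setting all other entries to zero. With one loop, this happens w.h.p.\ once $N=\frac n2(\log n+\log\log n+\omega(1))$~\cite{KS}. In the same model, Theorem~\ref{th:B} shows that w.h.p.\ every D-stable matrix of $Z_G$ loses the property under some arbitrarily small perturbation within $Z_G$.

\section{Summary and outlook}

We have computed the asymptotic probability that a random symmetric zero-pattern contains an open set of D-stable matrices, in both models, whenever the expected number $m$ of loopless nodes tends to infinity. With too few edges, a loopless node is isolated and the structure is not even stable. With too many, the reduced graph acquires a long induced cycle or a loopless triangle. For almost every choice of couplings, some choice of time constants then destabilizes the system. The two obstructions can both be avoided w.h.p.\ only when $m=o(n/\log^2n)$. For structural stability, by contrast, one loop is enough~\cite{BK}.

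Two questions remain. Theorem~\ref{th:holes} leaves only triangles and $4$-cycles as possible induced cycles of $G_0$, but we have not classified the ways in which they may be combined. Doing so would remove the hypothesis of Theorem~\ref{th:char}. We have also not treated bounded $m$. In that regime, for dense graphs, triangles with exactly one looped node come into play.

\begin{thebibliography}{99}

\bibitem{Abed} E.~H. Abed, Strong D-stability, {\it Systems Control Lett.} 7 (1986), 207--212.

\bibitem{AM} K.~J. Arrow and M.~McManus, A note on dynamic stability, {\it Econometrica} 26 (1958), 448--454.

\bibitem{BMA} G.~Barab\'as, M.~J. Michalska-Smith and S.~Allesina, Self-regulation and the stability of large ecological networks, {\it Nature Ecol. Evol.} 1 (2017), 1870--1875.

\bibitem{B13} M.-A. Belabbas, Sparse stable systems, {\it Systems Control Lett.} 62 (2013), 981--987.

\bibitem{B26} M.-A. Belabbas, Structural stability of systems and cycle covers in random graphs, arXiv:2610.01607.

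\bibitem{BCB} M.-A. Belabbas, X.~Chen and T.~Ba\c{s}ar, On the $H$-property for step-graphons and edge polytopes, {\it IEEE Control Syst. Lett.} 6 (2022).

\bibitem{BK} M.-A. Belabbas and A.~Kirkoryan, On the structural stability of random systems, arXiv:2003.04139.

\bibitem{BH} A.~Berman and D.~Hershkowitz, Characterization of acyclic D-stable matrices, {\it Linear Algebra Appl.} 58 (1984), 17--31.

\bibitem{Cain} B.~Cain, Inside the D-stable matrices, {\it Linear Algebra Appl.} 56 (1984), 237--243.

\bibitem{CDJ} D.~Carlson, B.~N. Datta and C.~R. Johnson, A semi-definite Lyapunov theorem and the characterization of tridiagonal D-stable matrices, {\it SIAM J. Algebraic Discrete Methods} 3 (1982), 293--304.

\bibitem{CS} J.-P. Casasanta and J.~W. Simpson-Porco, A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems, arXiv:2603.13608.

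\bibitem{DF} P.~Diaconis and D.~Freedman, Finite exchangeable sequences, {\it Ann. Probab.} 8 (1980), 745--764.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, On the evolution of random graphs, {\it Publ. Math. Inst. Hungar. Acad. Sci.} 5 (1960), 17--61.

\bibitem{Har} D.~J. Hartfiel, Concerning the interior of the D-stable matrices, {\it Linear Algebra Appl.} 30 (1980), 201--207.

\bibitem{HN} N.~Hatano and D.~R. Nelson, Localization transitions in non-Hermitian quantum mechanics, {\it Phys. Rev. Lett.} 77 (1996), 570--573.

\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski, {\it Random Graphs}, Wiley, 2000.

\bibitem{JKD} C.~Jeffries, V.~Klee and P.~van den Driessche, When is a matrix sign stable?, {\it Canad. J. Math.} 29 (1977), 315--326.

\bibitem{KB} A.~Kirkoryan and M.-A. Belabbas, Decentralized stabilization with symmetric topologies, {\it Proc. IEEE Conf. Decision and Control}, 2014.

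\bibitem{KS} J.~Koml\'os and E.~Szemer\'edi, Limit distribution for the existence of Hamiltonian cycles in a random graph, {\it Discrete Math.} 43 (1983), 55--63.

\bibitem{Lin} C.-T. Lin, Structural controllability, {\it IEEE Trans. Automat. Control} 19 (1974), 201--208.

\bibitem{May} R.~M. May, Will a large complex system be stable?, {\it Nature} 238 (1972), 413--414.

\bibitem{PRP} D.~Po\c{c}as, G.~Ramos and S.~Pequito, Graphical stability conditions for sparse matrix spaces: a two-sided gap, arXiv:2611.36120.

\bibitem{VNC} P.~Valigi, I.~Neri and C.~Cammarota, Local sign stability and its implications for spectra of sparse random graphs and stability of ecosystems, arXiv:2303.09897.

\bibitem{ZHXL} Y.~Zhang, Y.~Han, Y.~Xia and A.~Li, On diagonalizable systems with random structure, arXiv:2601.21710.

\end{thebibliography}
\end{document}
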